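# RELAY: Actor–Time Trade-offs for Distributed RL with Intermittently Observed States

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much faster reinforcement learning becomes when actors are added and may receive new policies in the middle of an episode. We consider finite environments with horizon $H$ and $S$ hidden states per step, in which the state is disclosed at each step with probability $\alpha$. Time is counted in environment steps, computation is free, and simulator states cannot be copied. The worst-case number of episodes needed to learn to constant accuracy in time $cH$ is

$$\min(S,1/\alpha)^{\Theta(\log\min(H,1/\alpha)/\log c)},$$

up to factors polynomial in the problem size. This holds for $c$ between a polylogarithmic threshold and $H$, and for policy lag at most $c/20-1$. In particular, when $S=1/\alpha=H$, polynomially many actors achieve time $H^{1+\gamma}$ for every fixed $\gamma>0$, whereas time $O(H)$ requires $H^{\Omega(\log H)}$ actors even without lag. The lower bound uses hidden state to penalise every change of plan. The upper bound is attained by a new actor-learner algorithm, RELAY.

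## 1 Introduction

Distributed agents such as IMPALA (Espeholt et al., 2018) use more machines to obtain shorter training runs. IMPALA's actors are not synchronised, and they download new parameters after each unroll, usually in the middle of an episode. Its main benchmark is partially observed. An actor therefore changes policy while in a state that it cannot see and that an older policy produced.

V-trace addresses the estimation problem caused by stale policies. We study the question behind the architecture: how quickly can *any* such system learn with a given number of actors?

If policies change only between batches of complete episodes, polynomially many actors need about $H$ batches in the worst case, or about $H^2$ steps (Zhang et al., 2022; Barnea et al., 2026). Mid-episode updates avoid this bound, because actors already on their way can be redirected towards a new discovery. We show that hidden state imposes a different limit, and we determine it for environments whose state is disclosed at random times.

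The limit comes from a pursuit. While an actor travels to the edge of the explored region, the edge moves on. If learning takes $cH$ steps, the remaining distance shrinks by a factor of about $c$ each time the actor completes its plan, so it needs about $\log_c H$ successive plans. We construct an environment, the *sealed lock*, in which each change of plan loses all but a small fraction of the actors. These losses multiply. Conversely, RELAY pays at each change of plan only the cost of identifying the current state. Its other losses are polynomial in total.

The bounds agree up to polynomial factors and a constant in the exponent, over the range stated in Theorem 1. In one regime we also obtain the exact leading constant.

## 2 Related Work

Bai et al. (2019) obtain parallel speed-ups from algorithms that rarely switch policy. Zhang et al. (2022) achieve near-optimal regret over $K$ episodes with $O(H+\log\log K)$ batches, and prove that $\Omega(H/\log_A K)$ batches are necessary. Barnea et al. (2026) study the corresponding threshold for cooperative reward-free exploration. These works observe the state and fix the policy during each episode.

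The closest work is that of Dereniowski et al. (2015), who explore a deterministic graph of depth $D$ in $O(D)$ steps with polynomially many agents. RELAY borrows their successive waves of agents and their idea of telescoping losses across waves. Disser et al. (2016) prove lower bounds for smaller teams. Our lower bound shows that, with hidden state, no polynomial team achieves linear time.

Weakly revealing POMDPs have polynomial sample complexity (Jin et al., 2020; Liu et al., 2022), and Chen et al. (2023) study randomly missing state observations. The sealed lock is weakly revealing, so its difficulty lies in parallel time.

We use three other established ideas. The lock uses fingerprints (Karp & Rabin, 1987), in the manner of memory checking (Blum et al., 1994). RELAY allocates actors through the convex program of Eisenberg & Gale (1959). Its model retains only frequently observed transitions, as in Qiao et al. (2022) and Zhang et al. (2022).

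## 3 The Actor-Learner Model

The states form known, disjoint layers $X_0=\{x_0\},X_1,\dots,X_H$, each of size at most $S$. There are $A$ actions and $O$ observations, with $A,O,H\ge2$. Taking action $a$ in $x\in X_h$ produces an observation $o$ and a state $y\in X_{h+1}$ with unknown probability $P(o,y|x,a)$.

The actor always sees $o$. It also sees $y$ with known probability $\alpha\in(0,1]$, independently of everything else. We call this a *disclosure*, and count $x_0$ as disclosed. The return is a known function of the actions and observations, with values in $[0,1]$. A policy $\pi$ may use everything seen in its episode. Its expected return is $V^\pi$.

Time advances in ticks $0,\dots,T-1$. The learner may start any number of episodes at each tick, up to $K$ in total. An episode started at tick $i$ acts in layer $h$ at tick $i+h$. With *policy lag* $\tau\ge0$, decisions at tick $t$ may use all data generated up to tick $t-1-\tau$. An action may also use the past of its own episode. After $T$ ticks, the learner outputs a policy.

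Computation is free, and simulator states cannot be copied. One actor starts at most $T$ episodes, even if it may abandon them. Counting actors instead of episodes therefore changes our bounds by at most a factor $T$.

### 3.1 The trade-off

Logarithms are in base 2 unless written $\ln$. Define

$$n=SAOH/\alpha,\qquad \iota=\lceil\log n\rceil,\qquad \sigma=\min(S,1/\alpha),\qquad \chi=\min(H,1/\alpha).$$

For an integer $c\ge1$, let $K^*(c)$ be the least $K\ge1$ for which some learner, in every such environment, outputs a $1/2$-optimal policy within $cH$ ticks with probability at least $1/2$.

**Theorem 1.** *There is an absolute constant $C$ such that, whenever $\max\{1600\iota^2,20(\tau+1)\}\le c\le H$,*

$$n^{-1}G^{1/64}\le K^*(c)\le n^C G^2,\qquad\text{where } G=\sigma^{\log\chi/\log c}.$$

Full observation gives $G=1$. Thus $G$ measures the additional cost of hidden state.

**Corollary 2.** *Let $A=O=2$, $\tau=0$ and $H\to\infty$.*

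1. *Let $S=1/\alpha=H$. For fixed $\kappa\ge1$ and $c=\lfloor H^{1/\kappa}\rfloor$,*
$$H^{\kappa/64-O(1)}\le K^*(c)\le H^{2\kappa+O(1)}.$$
*For fixed $c$, we have $K^*(c)\ge H^{\Omega(\log H)}$.*

2. *Let $S=H$, $\alpha\ge1/H$ and $c=\lceil\log^3H\rceil$. Then $K^*(c)$ is polynomially bounded in $H$ if and only if $\log(1/\alpha)=O(\sqrt{\log H\log\log H})$.*

3. *Let $S=H^4$ and $\alpha=H^{-a}$ for fixed $a\in(0,1]$. If $\log\log H=o(\log c)$ and $\log c=o(\log H)$, then*
$$\log K^*(c)=\Big(\frac12+o(1)\Big)\frac{\log^2(1/\alpha)}{\log c}.$$

Sections 4 and 5 give the two constructions. Appendices A and B analyse them, and Appendix C deduces the statements above.

## 4 The Sealed Lock

An ordinary combination lock asks for each code when it is needed. The sealed lock also asks for codes in advance, and checks that the answers do not change.

### 4.1 Stages and guesses

Fix $c$, and set

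$$w=3\iota^2,\qquad \ell=28c\iota^3,\qquad L=\lfloor H/\ell\rfloor.$$

An episode consists of $L$ stages of $\ell$ steps, followed by idle steps. The environment is specified by codes $\omega_1,\dots,\omega_L\in\{0,1\}^w$. Actions are bits, and any additional action is treated as 0.

Let $v(e)$ be the largest power of two dividing $e$. Code $e$ is *open* in stage $j$ if

$$e-9c\,v(e)\le j\le e.$$

The first action of each stage is ignored. The actor then writes a guess for every open code, in increasing order of $e$. Any remaining actions in the stage are ignored.

The guesses fit in the stage. There are at most $\iota$ values of $v(e)$, and at most $9c$ open codes for each value, giving at most $27c\iota^3$ bits.

### 4.2 Tests

Suppose $S\ge17$, and let $q$ be the largest power of two with $q^4<S$. Then $q\ge S^{1/4}/2$. For a bit string $u$ and a key $z\in\mathbb F_q$, define the fingerprint $\phi_z(u)=\sum_i u_i z^i$. Stage $j$ applies two tests.

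1. The guess for code $j$ must equal $\omega_j$. Each bit is checked as it is written.
2. For $j\ge2$, consider the codes open in both stages $j-1$ and $j$. Let $u$ and $u'$ concatenate their guesses in these two stages. At the end of stage $j$, the environment checks that $\phi_{z_j}(u)=\phi_{z_j}(u')$.

The key $z_j$ is drawn uniformly, afresh in each episode, in the first step of stage $j-1$. It is erased after stage $j$. Failing either test leads to an absorbing dead state.

A live state stores two keys and two running sums, so $q^4+1\le S$ states per layer suffice. All observations are 0 except the last, which is 1 if the episode is alive and is also the return. Always writing the correct codes gives return 1.

**Remark 1.** Including disclosures, each emission matrix contains the block $\alpha I$, so its smallest singular value is at least $\alpha$. The lower bound therefore also applies to the weakly revealing POMDPs of Liu et al. (2022).

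## 5 RELAY

RELAY starts a *wave* of $N$ episodes at every tick. Each actor chooses a target layer and approaches it in successively shorter legs, downloading one plan per leg.

Fix an integer $b\ge2$ and $\varepsilon,\delta\in(0,1)$. Let $k=\lceil\log_bH\rceil$ and

$$T=10H(kb+\tau+1),\qquad Y=kSH,\qquad \Theta=12YT/\varepsilon,$$

$$\beta_0=(2\Theta)^{-2},\qquad \beta=\frac{\beta_0}{2Y},\qquad \eta=\frac{\varepsilon}{4H},\qquad \xi=\frac{\varepsilon}{6HSO}.$$

### 5.1 Routes

Routes are paths in a tree. Each node $v$ has a window $W_v$ of layers.

- The root has window $\{0\}$ and represents target 0.
- For $1\le m<H$, the leaf $(0,m)$ has window $\{m\}$ and represents target $m$.
- For $1\le r<k$ and $i\ge3$ with $ib^r<H$, the internal node $(r,i)$ has window $[(i-2)b^r,(i-1)b^r)$.

The parent $p(v)$ of $v=(r,i)$ is $(r+1,\lfloor i/b\rfloor)$ if that node exists, and the root otherwise. We call $r$ the level of $v$. Let $X_v$ be the set of states in the layers $W_v$, and put $j_v=\min W_v$ and $d_v=j_v-j_{p(v)}$.

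A parent's window precedes its child's, since $(\lfloor i/b\rfloor-1)b^{r+1}\le(i-2)b^r$. The targets below $(r,i)$ form the interval $[ib^r,(i+1)b^r)\cap[1,H)$.

Also $j_v\le ib^r$ and $j_{p(v)}\ge(\lfloor i/b\rfloor-2)b^{r+1}$, so $1\le d_v\le3b^{r+1}$. Level $r$ has at most $H/b^r$ nodes, with disjoint windows. Hence

$$\sum_v|X_v|\le Y,\qquad \sum_{v\ne\mathrm{root}}d_v\le3kbH. \tag{1}$$

### 5.2 Legs

Let $v$ have level $r$. An *ideal leg* to $v$ starts at $x\in X_{p(v)}$, follows a policy $\pi$, and stops at an independent uniform layer $J_v\in W_v$. It is *regular* if the layers of $W_v$ before $J_v$ contain fewer than

$$M_r=\lceil6\alpha b^r+\log(6kH/\varepsilon)\rceil$$

disclosures. Let $Q_v^\pi(x,y)$ be the probability that the leg is regular and stops in state $y$.

At an internal node, a real actor must also identify its state. It has two methods.

- **Guess.** Stop at a uniform layer of $W_v$ and guess the state uniformly.
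- **Wait.** Draw $I$ uniformly from $\{1,\dots,M_r\}$ and stop at the $I$-th disclosure in $W_v$. If it never occurs, act arbitrarily for the rest of the episode.

Guessing stops at $y$ and identifies it with probability at least $Q_v^\pi(x,y)/S$. Waiting does so with probability $(\alpha b^r/M_r)Q_v^\pi(x,y)$: along any regular prefix, it stops with probability $\alpha/M_r$ where the ideal leg stops with probability $b^{-r}$. The actor uses the better method and loses a factor of at most

$$g_r=\min\{S,\ M_r/(\alpha b^r)\}.$$

### 5.3 The learner

A *sample* of $(x,a)$ is a step from $x$ under $a$ in which both states are disclosed. Order samples by tick and then by episode number. A transition $e=(x,a,o,y)$ is *known at $t$* if it occurs at least

$$N_0=\lceil6\eta^{-2}\ln(4THS^2AO/\delta)\rceil$$

times among the samples generated by tick $t-1-\tau$. If its $N_0$-th occurrence is the $N_e$-th sample of $(x,a)$, set

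$$\hat P^t(o,y|x,a)=\frac{N_0}{(1+\eta)N_e}.$$

Unknown transitions receive weight zero. At tick $t$, let $\hat Q$ denote $Q$ computed with $\hat P^t$ in place of $P$.

The learner maintains a *forecast* $F_v^t$ of the distribution of wave $t-j_v$ at node $v$. At the root, $F^t=1$. At other nodes, $F_v^t\equiv\beta$ for $0\le t<d_v$. At each tick $t$, the learner computes plans and *budgets* $U_v^t$, working from the leaves to the root.

For each edge $u\to v$, it chooses mixtures $(\mu_x)_{x\in X_u}$ of deterministic policies to maximise $\sum_yU_v^t(y)\ln F_v^{t+d_v}(y)$, where

$$F_v^{t+d_v}(y)=\beta+\sum_xF_u^t(x)\hat Q_v^{\mu_x}(x,y). \tag{2}$$

These mixtures are the plan of wave $t-j_u$ for this leg. The budgets are

$$U_u^t(x)=1+F_u^t(x)\sum_{v:\,p(v)=u}\max_\pi\sum_y\hat Q_v^\pi(x,y)\frac{U_v^t(y)}{F_v^{t+d_v}(y)}. \tag{3}$$

Thus each state has one unit of demand for actors, and inherits the demand of the later states it can supply.

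The final output maximises $\hat V^\pi$, the return summed over complete trajectories weighted using $\hat P^T$.

### 5.4 The actors

Each actor draws a target $m$ uniformly from $\{0,\dots,H-1\}$ and follows its route. On each leg it runs $\mu_x$, where $x$ is the state it has just seen or guessed. From layer $m$ onwards it acts uniformly. The wave size is

$$N=\lceil2N_0/p_0\rceil,\qquad p_0=\frac{\beta_0\alpha^2\xi}{2HA\prod_{r=1}^{k-1}g_r}.$$

## 6 Conclusion

An environment can be learnable from polynomially many episodes and still require super-polynomially many actors to be learned in near-linear time. For intermittently observed states, we have determined this trade-off up to polynomial factors and a constant in the exponent, over the range of Theorem 1. The obstruction is present at zero lag and applies to every learning rule, so neither faster communication nor a better off-policy correction removes it.

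These are worst-case, information-theoretic results. RELAY plans in a POMDP, and we do not claim that it runs in polynomial time. Whether its upper bound extends to all weakly revealing POMDPs remains open.

## References

- Bai, Y., Xie, T., Jiang, N., and Wang, Y.-X. Provably efficient Q-learning with low switching cost. *NeurIPS*, 2019.
- Barnea, I., Levy, O., and Mansour, Y. The horizon threshold in cooperative multi-agent reward-free exploration. arXiv:2602.01453, 2026.
- Blum, M., Evans, W., Gemmell, P., Kannan, S., and Naor, M. Checking the correctness of memories. *Algorithmica*, 1994.
- Chen, M., et al. Efficient reinforcement learning with impaired observability: Learning to act with delayed and missing state observations. arXiv:2306.01243, 2023.
- Dereniowski, D., Disser, Y., Kosowski, A., Pająk, D., and Uznański, P. Fast collaborative graph exploration. *Information and Computation*, 243:37–49, 2015.
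- Disser, Y., Mousset, F., Noever, A., Škorić, N., and Steger, A. A general lower bound for collaborative tree exploration. arXiv:1610.01753, 2016.
- Eisenberg, E. and Gale, D. Consensus of subjective probabilities: The pari-mutuel method. *Annals of Mathematical Statistics*, 1959.
- Espeholt, L., et al. IMPALA: Scalable distributed deep-RL with importance weighted actor-learner architectures. *ICML*, 2018.
- Jin, C., Kakade, S., Krishnamurthy, A., and Liu, Q. Sample-efficient reinforcement learning of undercomplete POMDPs. *NeurIPS*, 2020.
- Karp, R. and Rabin, M. Efficient randomized pattern-matching algorithms. *IBM Journal of Research and Development*, 1987.
- Liu, Q., Chung, A., Szepesvári, C., and Jin, C. When is partially observable reinforcement learning not scary? *COLT*, 2022.
- Mitzenmacher, M. and Upfal, E. *Probability and Computing*. Cambridge University Press, 2005.
- Qiao, D., Yin, M., Min, M., and Wang, Y.-X. Sample-efficient reinforcement learning with loglog(T) switching cost. *ICML*, 2022.
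- Zhang, Z., Jiang, Y., Zhou, Y., and Ji, X. Near-optimal regret bounds for multi-batch reinforcement learning. *NeurIPS*, 2022.

---

# Supplementary Material

## A Analysis of the Sealed Lock

**Theorem 3.** *Let $c\ge1$ and $k\ge0$ be integers, and let $\ell=28c\iota^3$. If $4\ell(18c)^k\le H$, then for every lag,*

$$K^*(c)\ge\frac1{4H}\prod_{r=1}^k\frac1{\ell\big(\alpha(18c)^r+2S^{-1/4}\big)}.$$

**Remark 2.** Each factor corresponds to one change of plan. Its two terms represent waiting for a disclosure and guessing a key, which are the two methods used by RELAY.

*Proof.* The claim is trivial if $S\le16$. Its right-hand side is at most $S^{k/4}\le2^{\iota^2}$. We may therefore consider a successful learner with $S\ge17$, $K\le2^{\iota^2}$ and $\tau=0$.

Draw the codes independently and uniformly. Number the episodes in order of starting, and draw their keys and disclosure coins in advance. Let $t_e$ be the first tick at which a live episode begins stage $e$, with $t_e=\infty$ if none does during the run.

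*Step 1: codes cannot be anticipated.* The code $\omega_e$ affects only transitions from live states in stage $e$. With all other randomness fixed, neither $t_e$ nor the run before $t_e$ depends on $\omega_e$.

Call a guess for code $e$ *lucky* if it is correct and is completed before $t_e$. There are at most $KL$ guesses per code, so a lucky guess occurs with probability at most $KL^22^{-w}$.

If $t_L=\infty$, the output does not depend on $\omega_L$. For a fixed policy and fixed other randomness, at most one value of $\omega_L$ permits survival. Indeed, the runs for two values agree until their first differing bit, and that action cannot be correct for both. By Markov's inequality, the probability that $t_L=\infty$ and the output has value at least $1/2$ is at most $2^{1-w}$.

Since $w=3\iota^2$, $L\le2^\iota$ and $\iota\ge3$, these two bounds sum to at most $1/4$. Hence, with probability at least $1/4$, we have $t_L<cH$ and no guess is lucky.

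*Step 2: some episode changes its plan at every scale.* Work on this event. An episode *revises* in stage $j$ if the strings $u,u'$ in the second test differ.

Since $H\le2\ell L$, we have $t_L<2c\ell L$. Choose $m\in\{1,\dots,L\}$ minimising $t_m-4c\ell m$. Comparison with $L$ gives $m>L/2$, and minimality gives

$$t_m-t_e\le4c\ell(m-e)\qquad(e\le m). \tag{4}$$

Let $b$ be the power of two in $(9c,18c]$. For $1\le r\le k$, put $\Delta_r=b^{r-1}$ and define the intervals of stages

$$I_r=(m-9c\Delta_r,\ m-\Delta_r],\qquad I_r^+=[m-9c\Delta_r,\ m-\Delta_r].$$

The intervals $I_r^+$ are disjoint because $b>9c$. They contain only positive stages because $b^k\le H/(4\ell)\le L/2<m$.

Consider an episode that begins stage $m$ alive at tick $t_m$. Fix $r$, and let $e$ be the multiple of $\Delta_r$ in $(m-2\Delta_r,m-\Delta_r]$. Since $v(e)\ge\Delta_r$, code $e$ is open in every stage from $j=m-9c\Delta_r$ to $e$. The episode completes stage $j$ before tick

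$$t_m-(9c\Delta_r-1)\ell\le t_m-8c\Delta_r\ell\le t_e,$$

where the last inequality is (4).

Its guess for code $e$ in stage $j$ is therefore wrong. Its guess in stage $e$ is right, because it survives. Thus it revises in some stage of $(j,e]\subseteq I_r$. In particular, **for every $r$, the fingerprints agree at its first revision in $I_r$.**

*Step 3: this is unlikely.* Fix an episode number and an integer $m\in(L/2,L]$. Call $r$ *quiet* if no disclosure coin succeeds at a layer where this episode takes an action of a stage in $I_r^+$. These events are independent across $r$. The probability that $r$ is not quiet is at most $\alpha\ell b^r$.

Condition on all randomness except this episode's keys. Let $r$ be quiet and $j\in I_r$. No state in stages $j-1$ or $j$ is disclosed. The keys $z_i$ with $i<j$ therefore determine all of the episode's actions through stage $j$. In particular, they determine whether $j$ is its first revision in $I_r$, and the strings $u,u'$.

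If $u\ne u'$, then $\phi_z(u)-\phi_z(u')$ is a nonzero polynomial in $z$ of degree less than $\ell$. The independent key $z_j$ is a root with probability at most $\ell/q$.

Sum over the disjoint possibilities for the first revision. Given all keys indexed before $I_r$, the probability of a first revision in $I_r$ with equal fingerprints is at most $\ell/q$. This event depends on no key indexed after $I_r$, so the bounds multiply over quiet intervals.

Average over the disclosure coins, and take a union bound over episodes and $m$. Steps 1 and 2 give

$$\frac14\le KL\prod_{r=1}^k\Big(\alpha\ell b^r+\frac\ell q\Big).$$

The result follows from $L\le H$, $b\le18c$ and $q\ge S^{1/4}/2$. ∎

## B Analysis of RELAY

**Theorem 4.** *In the model of Section 3, for every integer $b\ge2$ and every lag $\tau$, RELAY outputs an $\varepsilon$-optimal policy with probability at least $1-\delta$. It takes $T=10H(kb+\tau+1)$ ticks, where $k=\lceil\log_bH\rceil$, and uses at most*

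$$\Big(\frac{nT}{\varepsilon}\Big)^{O(1)}\log\frac2\delta\ \prod_{r=1}^{k-1}\min\Big\{S,\ 6+\frac{\log(12kH/\varepsilon)}{\alpha b^r}\Big\}$$

*episodes. The exponent $O(1)$ is an absolute constant.*

**Remark 3.** Dividing actors equally among possible destinations would lose a factor $S$ on every leg, even with full observation. The budgets (3) replace these losses by one polynomial factor.

The episode count is $TN$, which satisfies the stated bound by the definitions in Section 5. It remains to prove correctness. For the analysis, let the algorithm continue beyond tick $T$.

We use three Chernoff bounds (Mitzenmacher & Upfal, 2005, Chapter 4). If $B$ is binomial with mean $\mu$, and $\bar\mu\ge\mu$, $0<s<1$ and $M\ge6\mu$, then

$$\Pr(B\ge(1+s)\bar\mu)\le e^{-s^2\bar\mu/3},\qquad \Pr(B\le(1-s)\mu)\le e^{-s^2\mu/2},\qquad \Pr(B\ge M)\le2^{-M}.$$

### B.1 Sampling

Write $P(e)=P(o,y|x,a)$ for $e=(x,a,o,y)$, and identify each target $m$ with its node.

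**Lemma 5.** *With probability at least $1-\delta$, the following hold.*

1. *Every transition $e$ known at a tick $t$ satisfies $(1-2\eta)P(e)\le\hat P^t(e)\le P(e)$.*
2. *Every forecast lies in $[\beta,2]$.*
3. *If $t<T$, $m$ is a target and $F_m^t(x)\ge\beta_0$, then every transition $e$ out of $x$ with $P(e)\ge\xi$ is known at $t+\tau+1$.*

*Proof.* Disclosure of the next state is independent of the transition's outcome. Successive samples of a pair $(x,a)$ can therefore be read from an i.i.d. list.

If $\hat P^t(e)>P(e)$, the first $\lfloor N_0/((1+\eta)P(e))\rfloor$ entries contain at least $N_0$ copies of $e$. If $e$ is known and $\hat P^t(e)<(1-2\eta)P(e)$, the first $\lfloor N_0/((1-\eta)P(e))\rfloor$ entries contain at most $N_0-1$ copies. Each event has probability at most $e^{-\eta^2N_0/6}$. There are at most $HS^2AO$ transitions, so part 1 fails with probability at most $\delta/2$.

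Let $\nu_v^i(y)$ be the probability of reaching $y$ at node $v$ through regular ideal legs, using the plans of wave $i$ and the true state at each stop. Set $\nu_v^i=0$ for $i<0$. Under part 1, $\hat Q\le Q$. Unroll (2) along the route to $v$. The added terms $\beta$ have total mass at most $Y\beta$, and the kernels do not increase mass. Thus

$$F_v^t(y)\le\nu_v^{t-j_v}(y)+\beta_0/2. \tag{5}$$

This proves part 2.

Next, the plans of a wave depend only on earlier waves. More precisely, $U_u^t$, and the plans and forecasts computed at tick $t$ for edges leaving $u$, depend only on waves numbered below $t-j_u$. This follows by induction on $t$, and from the leaves upwards within each tick. The computation has three inputs:

- the model in layers at least $j_u$, whose samples come from such waves;
- the forecast $F_u^t$, which is constant or was computed earlier for the same wave;
- the budgets $U_v^t$ of children, for which $j_v>j_u$.

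Conditionally on the complete earlier waves, the episodes of wave $i$ are therefore i.i.d. with fixed plans.

Suppose $\nu_m^i(x)\ge\beta_0/2$, and let $e$ be a transition out of $x$ with $P(e)\ge\xi$. An actor in wave $i$ selects target $m$ with probability $1/H$. By Section 5.2, it then reaches $x$ with probability at least $\beta_0/(2\prod_rg_r)$. It takes transition $e$, with both states disclosed, with further probability at least $\alpha^2\xi/A$.

The number of samples of $e$ at tick $i+m$ is thus binomial with mean at least $Np_0\ge2N_0$. It is below $N_0$ with probability at most $e^{-N_0/4}$. A union bound over waves $i<T$ and transitions costs at most $\delta/2$. Together with (5), this proves part 3. ∎

Fix a run satisfying Lemma 5. All forecasts and budgets are now deterministic.

### B.2 A product of forecast ratios

Fix any policy $\pi$. Draw one trajectory from it in the true environment, together with independent uniform layers $J_v\in W_v$. Let $x_v$ be its state at layer $J_v$. Write $v\preceq u$ if $v$ is a non-root node on the route to $u$, including $u$ itself. Define

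$$Z_u^t=\prod_{v\preceq u}\frac{F_{p(v)}^t(x_{p(v)})}{F_v^{t+d_v}(x_v)}.$$

Let $D_u^t$ be the event that all legs on this route are regular and all transitions before layer $J_u$ are known at $t$.

**Lemma 6.** *For every $t$, $\ \sum_u\mathbb E\big[Z_u^t\mathbf 1\{D_u^t\}\big]\le2Y$.*

*Proof.* For an edge $u\to v$, put

$$G_v(x,\pi')=\sum_y\hat Q_v^{\pi'}(x,y)\frac{U_v^t(y)}{F_v^{t+d_v}(y)}.$$

The derivative of the learner's objective with respect to the weight of $\pi'$ in $\mu_x$ is $F_u^t(x)G_v(x,\pi')$. At a maximum, each $\mu_x$ is therefore supported on maximisers of $G_v(x,\cdot)$. By (2),

$$\sum_xF_u^t(x)\max_{\pi'}G_v(x,\pi')=\sum_yU_v^t(y)\frac{F_v^{t+d_v}(y)-\beta}{F_v^{t+d_v}(y)}\le\sum_yU_v^t(y).$$

Summing (3) over $x$ and proceeding up the tree gives $U_{\mathrm{root}}^t(x_0)\le\sum_v|X_v|\le Y$.

Now weight trajectory prefixes using $\hat P^t$. Let $\Sigma_u(x)$ be the supremum, over policies started at $x\in X_u$, of the sum in the lemma restricted to the subtree of $u$, with products starting at $u$. Given the history of a leg, the continuation of any policy is again a policy. Hence

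$$\Sigma_u(x)\le1+\sum_{v:\,p(v)=u}\max_{\pi'}\sum_y\hat Q_v^{\pi'}(x,y)\frac{F_u^t(x)}{F_v^{t+d_v}(y)}\Sigma_v(y).$$

Comparison with (3) gives $\Sigma_u\le U_u^t$ by induction. Finally, the true probability of a known prefix is at most $(1-2\eta)^{-H}\le2$ times its weight under $\hat P^t$. ∎

### B.3 Progress along a trajectory

**Lemma 7.** *For every policy $\pi$, its trajectory consists of transitions known at $T$ with probability at least $1-\varepsilon/2$.*

*Proof.* Each of the following properties fails with probability at most $\varepsilon/6$.

- Every transition on the trajectory has $P(e)\ge\xi$. The failure probability is at most $HSO\xi$.
- Every leg is regular. Apply the third Chernoff bound to at most $kH$ windows.
- For all $t<T$ and all $u$, the event $D_u^t$ implies $Z_u^t\le\Theta$. By Lemma 6 and Markov's inequality, the failure probability is at most $2YT/\Theta$.

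Fix a trajectory and stopping layers with all three properties. Let $f_t$ be the length of its longest prefix of transitions known at $t$. This is nondecreasing in $t$. Suppose, for a contradiction, that $f_T<H$.

Define

$$\lambda_v(t)=\ln\frac2{F_v^t(x_v)},\qquad \Lambda=\ln\frac2\beta,\qquad \Lambda_0=\ln\frac2{\beta_0}.$$

Then $0\le\lambda_v(t)\le\Lambda$. Our parameters give $\ln(2\Theta)\le\Lambda_0/2$ and $\Lambda=\Lambda_0+\ln(2Y)\le3\Lambda_0/2$.

For each $t<T$, the event $D_{f_t}^t$ holds, so $Z_{f_t}^t\le\Theta$. Taking logarithms and using $\lambda_{\mathrm{root}}=\ln2$ yields

$$\lambda_{f_t}(t)\le\ln(2\Theta)+\sum_{v\preceq f_t}\big(\lambda_v(t)-\lambda_v(t+d_v)\big). \tag{6}$$

The targets below a node $v$ form an interval, so the ticks with $v\preceq f_t$ also form an interval. When (6) is summed over $t$, the terms belonging to $v$ telescope to at most $d_v\Lambda$. By (1),

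$$\sum_{t<T}\lambda_{f_t}(t)\le T\ln(2\Theta)+3kbH\Lambda\le\Big(\frac T2+\frac92kbH\Big)\Lambda_0.$$

Thus at most $T/2+\frac92kbH$ ticks have $\lambda_{f_t}(t)>\Lambda_0$.

At any other tick, $F_{f_t}^t(x_{f_t})\ge\beta_0$, and Lemma 5 gives $f_{t+\tau+1}>f_t$. There are at most $\tau+1$ such ticks for each of the $H$ possible values of $f_t$. Consequently,

$$T\le9kbH+2(\tau+1)H,$$

which contradicts the definition of $T$. ∎

*Proof of Theorem 4.* Returns lie in $[0,1]$ and $(1-2\eta)^H\ge1-\varepsilon/2$. Lemmas 5 and 7 therefore give, for every $\pi$,

$$V^\pi\ge\hat V^\pi\ge(1-\varepsilon/2)(V^\pi-\varepsilon/2)\ge V^\pi-\varepsilon.$$

A maximiser of $\hat V^\pi$ is thus $\varepsilon$-optimal. ∎

## C Analysis of the Trade-off

### C.1 Proof of Theorem 1

*Upper bound.* Apply Theorem 4 with $\varepsilon=\delta=1/2$ and $b=\lfloor c/(20\iota)\rfloor$. Then $b\ge\sqrt c\ge40\iota$ and $k\le\iota$, so $T\le cH\le H^2$.

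Since $6+\log(24kH)\le b$, the $r$-th factor in Theorem 4 is at most $b\min\{S,\max(1,1/(\alpha b^r))\}$. Using $b^{k-1}<H$, we obtain

$$K^*(c)\le n^{O(1)}\prod_{r\ge1:\ b^r<\chi}\min\Big\{S,\frac1{\alpha b^r}\Big\}. \tag{7}$$

There are at most $2\log\chi/\log c$ factors, each at most $\sigma$. Their product is at most $G^2$.

*Lower bound.* If $\sigma<c^{32}$ or $\chi<c^{32}$, then $G\le n^{32}$ and the claim is trivial. Otherwise take

$$k=\Big\lfloor\frac{\log\chi}{4\log c}\Big\rfloor\ge\frac{\log\chi}{8\log c}.$$

We have $4\ell\le c^4$ and $(18c)^k\le c^{2k}\le\sqrt\chi$. Thus $4\ell(18c)^k\le H$, and Theorem 3 applies. For $r\le k$,

$$\ell\big(\alpha(18c)^r+2S^{-1/4}\big)\le\ell\big(\sqrt\alpha+2S^{-1/4}\big)\le c^4\sigma^{-1/4}\le\sigma^{-1/8}.$$

Hence $K^*(c)\ge\sigma^{k/8}/(4H)\ge G^{1/64}/n$. ∎

### C.2 Proof of Corollary 2

In all three parts, $n=H^{O(1)}$.

*Part 1.* For $c=\lfloor H^{1/\kappa}\rfloor$, we have $G=H^{\kappa+o(1)}$, and Theorem 1 applies. For fixed $c$, use Theorem 3 with $k=\lfloor\frac12\log_{18c}H\rfloor$. Here $\ell=O(\log^3H)$, so every factor in the product is at least $H^{1/5}$ for large $H$.

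*Part 2.* Here $\log G=\log^2(1/\alpha)/\log c$. By Theorem 1, $K^*(c)$ is polynomially bounded exactly when this quantity is $O(\log H)$.

*Part 3.* In (7), $\log b=(1-o(1))\log c$. Bounding the sum of logarithms by an integral gives

$$\log K^*(c)\le O(\log H)+\frac{\log^2(1/\alpha)}{2\log b}.$$

For the lower bound, let $k$ be the largest integer with $4\ell(18c)^k\le1/\alpha$. Then $k=(1+o(1))\log(1/\alpha)/\log c$, which tends to infinity. Since $S^{-1/4}\le\alpha$, the $r$-th denominator in Theorem 3 is at most $3\ell\alpha(18c)^r\le(18c)^{r-k}$. Therefore

$$\log K^*(c)\ge\frac{k(k-1)}2\log(18c)-\log(4H).$$

Because $\log H=o(\log^2(1/\alpha)/\log c)$, both bounds equal $(\frac12+o(1))\log^2(1/\alpha)/\log c$. ∎
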